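\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\cR}{\mathcal R}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fu}{\mathfrak u}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\fsp}{\mathfrak{sp}}
\newcommand{\spin}{\mathfrak{spin}}
\DeclareMathOperator{\ad}{ad}

\title{Rolling along a random path: The non chaotic case}
\author{Claude}
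\date{Autonomous unpublished manuscript}
\subjclass[2020]{53C29, 53C25, 37H15, 58J65, 70G45}
\keywords{Rolling system, Lyapunov exponent, holonomy of connections,
Sasakian manifold, twistor space}

\begin{document}

\begin{abstract}
A closed oriented Riemannian manifold is rolled on Euclidean space along a
Brownian path, or along a line with arbitrarily weak random steering. We
determine when the top Lyapunov exponent of the resulting flow on the frame
bundle vanishes. This happens exactly when each de Rham factor of the
universal cover is, up to scale, flat, symmetric of compact type, the
K\"ahler--Einstein twistor space of a Wolf space, a Sasakian manifold
transversally modeled on a product of K\"ahler spaces of these kinds, or one
of six homogeneous spaces of dimension six or seven. On these manifolds an
infinitesimal error in the initial state grows at most polynomially along
every path of finite length.
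\end{abstract}

\maketitle

\section{Introduction}

Controllability tells whether a mechanical system can be steered from one
state to another. It does not tell whether the steering survives a small
error in the initial state. For a Riemannian manifold $M$ rolling on a space
form without slipping or twisting, the first question is answered by a
holonomy group. Chitour, Godoy Molina, Kokkonen and Markina~\cite{CGKM}
showed that for the sphere this group is the holonomy of the cone over $M$,
so that Sasakian geometry appears as an obstruction to controllability. This
paper is about the second question. We roll a closed manifold on Euclidean
space along a prescribed path and ask how fast an initial error grows. For a
Brownian path the rate is the top Lyapunov exponent, introduced as a
Riemannian invariant by Carverhill and Elworthy~\cite{CE} in 1986.

We find all closed oriented manifolds, of any dimension and with no
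assumption on the curvature, for which this exponent is zero. The result is
Theorem~\ref{th:main}. One might expect only the locally symmetric spaces of
nonnegative curvature, but there are others: a family of twistor spaces, a
family of Sasakian manifolds containing the Berger spheres and the Heisenberg
nilmanifolds, three nearly K\"ahler manifolds and three nearly parallel
$G_2$-manifolds. The reason is that a zero exponent for rolling on Euclidean
space forces each irreducible factor of $M$ to have reduced holonomy for
rolling on a compact symmetric space. The same list is obtained for the
geodesic flow with any positive amount of random steering.

Section~2 contains the definitions, the earlier results and the main theorem.
In Section~3 we show that a zero exponent restricts the holonomy of Kostant's
connection, which is the linearized rolling system. Section~4, the heart of
the paper, converts this linear information into a reduction of the rolling
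holonomy. Sections~5 and~6 go through the possible holonomies. Section~7
proves the converse and gives examples.

\section{Preliminaries}

Throughout, $M$ is a smooth, closed, connected and oriented Riemannian
manifold of dimension $n\geq2$.

For a Euclidean space $V$ we identify $\Lambda^2V$ with $\so(V)$. Given a
subalgebra $\fk\subset\so(V)$, let $\cR(\fk)$ be the space of algebraic
curvature tensors with values in $\fk$. These are symmetric endomorphisms of
$\so(V)$, and we write $(a\cdot R)\beta=[a,R\beta]-R[a,\beta]$. If
$R\in\cR(\fk)$ and $(b_i)$ is an orthonormal basis of $\fk$, symmetry gives
\begin{equation}\label{eq:sym}
\sum b_i\wedge Rb_i=0,\qquad \sum(b_i\cdot R)b_i=\sum[b_i,Rb_i]=0.
\end{equation}

\subsection{The rolling system and its linearization}

Let $F\to M$ be the bundle of oriented orthonormal frames. The standard
horizontal fields and the fundamental fields identify each tangent space of
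$F$ with $\fe=\R^n\oplus\so(n)$. We regard the elements of $\fe$ as vector
fields on $F$. They preserve the normalized volume $du$, and their brackets
at a point $u$ are
\[
[a,b]_u=ab-ba,\quad [a,v]_u=av,\quad [v,w]_u=-R_u(v,w),
\qquad a,b\in\so(n),\ v,w\in\R^n.
\]
The state space for rolling $M$ on $\R^n$ is $F\times\R^n$. Rolling along a
piecewise smooth path $c$ in $\R^n$ means following the time dependent field
$\dot c(t)\in\fe$. This defines a diffeomorphism $\Phi_c$ of $F$.

Along an integral curve $u(t)$ of a field $e(t)\in\fe$, an infinitesimal
error $s(t)\in\fe$ evolves by
\begin{equation}\label{eq:var}
\dot s=-[e(t),s]_{u(t)}.
\end{equation}
This is parallel transport, along the projection of $u(t)$, for the
connection
\[
D_Y(X,a)=\big(\nabla_YX-aY,\ \nabla_Ya-R(Y,X)\big)
\]
on $TM\oplus\so(TM)$. It was introduced by Kostant~\cite{Ko} and is called
the \emph{Killing connection}, since its parallel sections are the Killing
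fields.

\subsection{Random rolling}

A \emph{random rolling} is the stochastic flow $\Phi_t$ on $F$ of a
Stratonovich equation
\[
du_t=e_0\,dt+\sum_{j=1}^re_j\circ dB^j_t,\qquad e_0,\dots,e_r\in\fe,
\]
where the $B^j$ are independent Brownian motions and the Lie algebra of
vector fields generated by $e_0,\dots,e_r$ contains $\R^n$. If $e_0=0$ and
the other $e_j$ form an orthonormal basis of $\R^n$, this is rolling along a
Brownian path, also known as the canonical stochastic flow. If $e_0$ is a
unit vector and the other $e_j$ are $\varepsilon>0$ times the rotations of
$n-1$ orthogonal planes through $e_0$, it is the randomly steered geodesic
flow, see~\cite{ABT,Li}. The \emph{top Lyapunov exponent} is
\[
\lambda=\lim_{t\to\infty}\frac1t\,\mathbb E\int_F\log\|d_u\Phi_t\|\,du .
\]
The limit exists by subadditivity, and $\lambda\geq0$ because $\Phi_t$
preserves volume.

For Brownian rolling, Carverhill and Elworthy~\cite{CE} gave a lower bound
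analogous to those known for geodesic flows, an upper bound for positively
curved surfaces, and all the exponents for hyperbolic surfaces.
Baxendale~\cite{Bax1} computed the exponents of hyperbolic space, and
Liao~\cite{Liao} those of symmetric spaces of noncompact type. We know of no
earlier characterization of the manifolds with $\lambda=0$.

Recall that a Wolf space is a quaternionic K\"ahler symmetric space of
compact type. We count $S^4$ and $\CC P^2$ among them.

\begin{defi}\label{def:elem}
A complete simply connected manifold is \emph{elementary} if it is homothetic
to one of the following:
\begin{enumerate}[\rm(A)]
\item the line, or an irreducible symmetric space of compact type;
\item the twistor space of a Wolf space, with its K\"ahler--Einstein metric;
\item a Sasakian manifold whose transverse K\"ahler metric is locally
isometric to a product of flat factors, Hermitian symmetric spaces of compact
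type and spaces of type {\rm(B)}, each with an arbitrary scale;
\item $S^3\times S^3$, $\CC P^3$ or ${\rm SU}(3)/T^2$, with its homogeneous
strictly nearly K\"ahler metric;
\item the Berger space ${\rm SO}(5)/{\rm SO}(3)$, or $S^7$ or the
Aloff--Wallach space $N(1,1)$ with the nearly parallel $G_2$ metric obtained
by squashing the $3$-Sasakian metric.
\end{enumerate}
\end{defi}

All of these are locally homogeneous. Our aim is the following result.

\begin{theorem}\label{th:main}
For a closed connected oriented Riemannian manifold $M$ of dimension
$n\geq2$, the following are equivalent:
\begin{enumerate}[\rm(1)]
\item $\lambda=0$ for some random rolling;
\item the universal cover of $M$ is a Riemannian product of elementary
manifolds;
\item there are $C,k$ such that $\|d_u\Phi_c\|\leq C(1+{\rm length}(c))^k$
for every $u\in F$ and every piecewise smooth path $c$;
\item all eigenvalues of all elements of the holonomy group of $D$ have
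modulus one;
\item $\lambda=0$ for every random rolling.
\end{enumerate}
\end{theorem}

\subsection{Results on holonomy and group actions}

We use the Ambrose--Singer theorem, Sussmann's orbit theorem~\cite{Su}, and
the following known results.

\begin{theorem}[de Rham, Berger, Simons; see {\cite[Ch.~10]{Be}}]
\label{th:berger}
Let $\fk\subset\so(V)$. If $\fk$ preserves an orthogonal splitting
$V=V'\oplus V''$, then
\begin{equation}\label{eq:split}
\cR(\fk)=\cR(\fk\cap\so(V'))\oplus\cR(\fk\cap\so(V'')).
\end{equation}
If $\fk$ is spanned by the values of elements of $\cR(\fk)$, then
$V=V_0\oplus\dots\oplus V_p$ and $\fk=\fk_1\oplus\dots\oplus\fk_p$, where
$\fk_i$ is irreducible on $V_i$ and trivial on the other summands. Each
$\fk_i$ is one of
\begin{equation}\label{eq:list}
\so(d),\quad\fu(m),\quad\fsp(m)\oplus\fsp(1),\quad\su(m),\quad\fsp(m),
\quad\fg_2,\quad\spin(7),
\end{equation}
or else $\cR(\fk_i)$ is spanned by the curvature tensor of an irreducible
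symmetric space with isotropy algebra $\fk_i$. For the last four algebras
in~\eqref{eq:list}, all curvature tensors are Ricci-flat and none but zero is
invariant.
\end{theorem}

\begin{theorem}[Montgomery--Samelson, Borel; see {\cite[7.13]{Be}}]
\label{th:MS}
The subalgebras of $\so(V)$ that are transitive on the unit sphere are those
in~\eqref{eq:list}, $\fsp(m)\oplus\fu(1)$, and $\spin(9)\subset\so(16)$.
\end{theorem}

\begin{theorem}[\cite{CGKM}]\label{th:cone}
The holonomy group for rolling a manifold on the unit sphere is the
Riemannian holonomy group of its cone.
\end{theorem}

\begin{theorem}[Furstenberg~\cite{Fu2}]\label{th:furst}
If a connected linear group with noncompact simple Lie algebra preserves a
probability measure on a Grassmannian or a flag manifold, then it fixes every
point of the support.
\end{theorem}

\begin{theorem}[Capogna--Le Donne {\cite[Theorem 1.6]{CL}}]\label{th:CL}
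A compact group of isometries of a connected equiregular sub-Riemannian
manifold acts by diffeomorphisms and preserves a Riemannian metric.
\end{theorem}

\begin{theorem}[Conze--Guivarc'h~\cite{CG}]\label{th:CG}
A real linear group whose elements have only eigenvalues of modulus one
preserves a filtration and an inner product on each successive quotient.
\end{theorem}

\section{Zero exponent and the Killing connection}

In Sections 3 to 6 we assume that $\lambda=0$ for some random rolling.

The first step is a form of Furstenberg's criterion. The use of half
densities goes back to~\cite{Fu1}, and versions for stochastic flows are
in~\cite{Bax2,BBP}. We give a proof because our diffusion need not be
hypoelliptic on $F$.

\begin{prop}\label{prop:nu}
There is a weakly continuous family $(\nu_u)_{u\in F}$ of probability
measures on the manifold ${\rm Fl}$ of complete flags of $\fe$ which is
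preserved by the transport~\eqref{eq:var} along every curve.
\end{prop}

\begin{proof}
Give $F\times{\rm Fl}$ the product of $du$ and the rotation invariant
probability measure. Let $\tilde e$ and $\tilde\Phi_t$ be the natural lifts
of $e\in\fe$ and $\Phi_t$ to this space. The operators
$\mathcal L_j=\tilde e_j+\frac12\operatorname{div}\tilde e_j$ are
skew-symmetric in $L^2$. By the Feynman--Kac formula, the smooth function
$\psi_t=\mathbb E\,({\rm Jac}\,\tilde\Phi_t)^{1/2}$ satisfies
\[
\partial_t\psi=\mathcal L_0\psi+\tfrac12\sum_{j\geq1}\mathcal L_j^2\psi,
\qquad\psi_0=1 .
\]
Since $\det d_u\Phi_t=1$, we have
${\rm Jac}\,\tilde\Phi_t\geq\|d_u\Phi_t\|^{-C}$ with $C=C(n)$. Jensen's
inequality and $\lambda=0$ give $\log\|\psi_t\|\geq-o(t)$. Put
$\varphi_t=\psi_t/\|\psi_t\|$ and
\[
\delta(t)^2=\sum_{j\geq1}\|\mathcal L_j\varphi_t\|^2
=-\frac d{dt}\log\|\psi_t\|^2 .
\]
Then $\int_0^T\delta^2\,dt=o(T)$. For a smooth function $f$ and $j\geq1$,
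integration by parts gives
\[
\int(\tilde e_jf)\varphi_t^2=O(\delta),\qquad
\int(\tilde e_0f)\varphi_t^2=-\frac d{dt}\int f\varphi_t^2+O(\delta+\delta^2).
\]
So a weak limit point $\nu$ of the measures $\frac1T\int_0^T\varphi_t^2\,dt$
satisfies $\int\tilde ef\,d\nu=0$ for $e=e_0,\dots,e_r$ and all $f$. This
property passes to brackets, hence it holds for $e\in\R^n$. After averaging
$\nu$ over ${\rm SO}(n)$, it holds for all $e\in\fe$.

In particular $\nu$ projects to $du$. The density $u\mapsto\nu_u(f)$ of the
projection of $f\nu$ is bounded, and its distributional derivative along $e$
is $\nu_u(\tilde ef)$. By iteration it is smooth. This defines the measures
$\nu_u$ for every $u$, and the formula for the derivative says that they are
parallel.
\end{proof}

An irreducible real linear Lie algebra is reductive, and its center acts by
real or complex scalars. So it preserves an inner product if it is traceless
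and has no noncompact simple ideal. This is the case, in particular, when all
its elements have purely imaginary spectrum.

\begin{prop}\label{prop:imag}
Every element of the holonomy algebra of $D$ has purely imaginary spectrum.
\end{prop}

\begin{proof}
The holonomy algebra preserves $\nu_u$. By Theorem~\ref{th:furst} a
noncompact simple subalgebra would fix a complete flag, so there is none. By
Levi's theorem and the remark above, applied to a composition series, it is
enough to show that the holonomy algebra is traceless on every invariant
subspace.

Such a subspace defines a parallel subbundle over the universal cover. By
Ambrose--Singer we must show that the curvature of $D$ is traceless on each
of its fibers $E$. Up to sign, the curvature on a bivector $\beta$ is
\[
(X,a)\longmapsto\big(0,\ (\nabla_XR-a\cdot R)\beta\big).
\]
Hence its trace on $E$ is its trace on $E'=E\cap\so(n)$, and $f\cdot R$ has
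values in $E'$ for all $f\in E'$. Choose orthonormal bases $(f_i)$ of $E'$
and $(m_j)$ of its complement in $\so(n)$. The trace is
$\pm\langle\beta,\eta\rangle$, where $\eta=\sum(f_i\cdot R)f_i\in E'$.
By~\eqref{eq:sym} we also have $\eta=-\sum[m_j,Rm_j]$. For $f\in E'$,
\[
2\langle f,[m_j,Rm_j]\rangle=-\langle(f\cdot R)m_j,m_j\rangle=0 .
\]
Thus $\eta$ is orthogonal to $E'$, and $\eta=0$.
\end{proof}

\section{Killing holonomy and rolling holonomy}

\subsection{Reductions and subsystems}

We shall apply the same argument to $M$, to its de Rham factors and to the
transverse geometry of several foliations. The following language covers all
these cases.

A \emph{reduction} is an orbit $P\subset F$ of the flows of a subspace
$\fp\subset\fe$ such that $T_uP=\fp$ for all $u\in P$. If $P$ is compact,
these flows preserve the volume defined by a basis of $\fp$. Indeed, the
divergence of $s\in\fp$ is minus the trace of $[s,\cdot]_u$ on $\fp$. It is
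constant because $[s,\cdot]_u-[s,\cdot]_{u'}$ has square zero, and therefore
it vanishes.

A linear surjection $\omega$ of $\fp$ onto a Lie algebra $\fg$ is a
$\fg$-valued connection form over $P$, with curvature
$\Omega_u(s,s')=[\omega s,\omega s']-\omega[s,s']_u$. Its holonomy algebras
$\fh_u\subset\fg$ form the smallest family of subspaces that contains the
values of $\Omega$ and is preserved by the transport
$\dot\xi=-[\omega(\dot u),\xi]$. For $e,s\in\fp$, equation~\eqref{eq:var}
gives
\begin{equation}\label{eq:tr}
\omega\dot s=-[\omega e,\omega s]+\Omega(e,s).
\end{equation}

\begin{lemma}\label{lem:red}
Let $\fg'\supset\fh_u$ be a subalgebra of $\fg$ and $\fp'=\omega^{-1}(\fg')$.
The orbit $P'$ of $u$ under $\fp'$ is a reduction. Along its curves,
\eqref{eq:var} acts on $\fp/\fp'=\fg/\fg'$ by
$\dot\xi=-[\omega(\dot u),\xi]$. If $P$ and $\fg$ are compact, and $\fg'$
contains the normalizer of $\fh_u$ and generates a closed group of inner
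automorphisms, then $P'$ is compact.
\end{lemma}

\begin{proof}
Along $P'$ the holonomy algebra stays in $\fg'$, and so do the values of
$\Omega$. By~\eqref{eq:tr}, the flows of $\fp'$ preserve $\fp'$ along $P'$
and act on the quotient as stated. The orbit theorem gives $TP'=\fp'$. For
the last claim, $u'\mapsto\fh_{u'}$ is a submersion of $P$ onto the conjugacy
class of $\fh_u$, and $P'$ is a component of the preimage of the compact
$\fg'$-orbit of $\fh_u$.
\end{proof}

Except in the proof of Lemma~\ref{lem:cons}, we only use this with subspaces
$\fp'$ that still project onto $\R^n$. Then every curve in $M$ lifts to $P'$,
with speed bounded by a constant times its own. We say that $P'$
\emph{covers} $M$.

\begin{defi}
The pair $(P,\omega)$ is a \emph{subsystem} with \emph{model} $\fg$ if
$\fg=V\oplus\fk$, where $\fk\subset\so(V)$ is a subalgebra and $[a,v]=av$,
and if $\Omega_u(s,s')$ is the value of an element $\Omega_u\in\cR(\fk)$ on
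the $V$-components of $\omega s$ and $\omega s'$. We call $\fh_u$ its
\emph{rolling holonomy}. The holonomy algebra $\fl_u$ of the component
$\omega_\fk$ is its \emph{linear holonomy}.
\end{defi}

The local leaf spaces of $\omega^{-1}(\fk)$ inherit a Riemannian metric from
$V$. We call them the \emph{base}. By~\eqref{eq:tr}, $\omega$ and $\Omega$
are equivariant under the flows of $\omega^{-1}(\fk)$. Hence, as for a
principal connection, $\fl_u$ is spanned by the curvature of $\omega_\fk$ at
the points reached from $u$ by curves tangent to $\omega^{-1}(V)$.

For an invariant $\kappa\in\cR(\fk)$, let $\fg^\kappa$ be $V\oplus\fk$ with
$[v,w]=-\kappa(v,w)$. A subsystem with such a model is \emph{Riemannian}. It
is then a subsystem for every $\fg^\kappa$, with $\Omega=\bar R-\kappa$,
where $\bar R$ is the curvature of the base. The connection $\omega$
describes the rolling of the base on the symmetric space of $\kappa$. For
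$P=F$ and $\omega={\rm id}$ these are the rolling connections of~\cite{CK}.
The only other models needed in this section are the two \emph{exceptional}
ones,
\[
\fg_2=\R^6\oplus\su(3),\qquad\spin(7)=\R^7\oplus\fg_2 .
\]
A subsystem is \emph{irreducible} if $\fl_u=\fk\neq0$ and $\fk$ is
irreducible on $V$.

\begin{lemma}\label{lem:dR}
The base of a compact Riemannian subsystem is locally the product of a flat
space and of the bases of irreducible Riemannian subsystems. Each of these is
compact, or has $\fk$ contained in a copy of $\su(V)$.
\end{lemma}

\begin{proof}
Use the flat model and decompose $\fl_u=\bigoplus\fk_i$ by
Theorem~\ref{th:berger}. The normalizer of $\fl_u$ in $\fk$ is an orthogonal
sum of commuting ideals $\fl_u\oplus\mathfrak c$. If $\mathfrak c$ is trivial
on $V_i$, apply Lemma~\ref{lem:red} to $\omega_\fk$ and this normalizer, and
compose $\omega$ with the projection onto $V_i\oplus\fk_i$. This gives a
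compact irreducible subsystem. Otherwise an element of $\mathfrak c$ acts on
$V_i$ as a complex structure commuting with $\fk_i$ and orthogonal to it, so
$\fk_i\subset\su(V_i)$. In that case reduce to $\fl_u$ itself and project.
\end{proof}

\subsection{Comparison of holonomies}

We need a lemma on Killing fields.

\begin{lemma}\label{lem:biv}
Let $\xi_i$ be linearly independent Killing fields on a connected Riemannian
manifold, and $(c_{ij})$ a constant skew-symmetric matrix. If the tensor
field $\sum c_{ij}\xi_i\otimes\xi_j$ vanishes, then all $c_{ij}$ are zero.
\end{lemma}

\begin{proof}
The tensor
$T(X,Y,Z)=\sum c_{ij}\langle\nabla_X\xi_i,Y\rangle\langle\xi_j,Z\rangle$ is
skew in $X,Y$. Differentiating the hypothesis shows that it is symmetric in
$Y,Z$, so $T=0$. Differentiate once more. Since $\nabla^2\xi_i$ depends
linearly on the value of $\xi_i$, the term containing it vanishes by
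hypothesis. This leaves $\sum c_{ij}\nabla\xi_i\otimes\nabla\xi_j=0$. Thus
the $1$-jets at a point satisfy $\sum c_{ij}\,j^1\xi_i\otimes j^1\xi_j=0$,
and these jets are linearly independent.
\end{proof}

\begin{theorem}\label{th:key}
For an irreducible Riemannian subsystem there is a model $\fg^\kappa$ in
which the rolling holonomy is a proper subalgebra. For an irreducible
subsystem with exceptional model, the rolling holonomy is a proper
subalgebra.
\end{theorem}

\begin{proof}
We shall construct a smallest quotient $Y$ of the rolling flows. The
curvature defines vector fields on $Y$, and Proposition~\ref{prop:imag} will
make them Killing fields. Lemma~\ref{lem:biv} then shows that the flows on
$Y$ generate a model algebra.

\smallskip\noindent\emph{Step 1: the quotient.}
Let $G$ be the group generated by the flows of $\fp$ on $P$. Let $L$ be the
Lie algebra generated by the fields $\gamma_*s$, with $\gamma\in G$ and
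$s\in\fp$. By~\eqref{eq:tr}, $G$ and $L$ preserve the distribution
$\fn=\ker\omega$. So $L_u=\{\xi\in L:\xi(u)\in\fn\}$ is a subalgebra, and
$L=L_u+\fp$.

The algebra $L_u$ acts on $L/L_u$ with imaginary spectrum. Indeed, $\fn$ acts
trivially, so consider $\xi\in L$ with $\xi(u)=0$. It is the restriction of a
field on $F$ given by the same expression. By the orbit theorem, the lift of
that field to the linear frames of $F$ is tangent to the holonomy bundles
of~\eqref{eq:var}. Its linear part at $u$ thus lies in the holonomy algebra
of $D$, and Proposition~\ref{prop:imag} applies.

Fix $u$ and a maximal proper subalgebra $A$ of $L$ containing $L_u$. Put
$E=A\cap\fp$. A minimal nonzero $L_u$-invariant subspace of $L/A=T_uP/E$ has
an invariant inner product. Its dual is a nonzero positive semidefinite
tensor $\sigma\in S^2(T_uP/E)$ fixed by $L_u$. Let $\hat P$ be the $G$-orbit
of $(u,E,\sigma)$ in the bundle of all such triples. Its tangent spaces are
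spanned by the lifts of the elements of $L$, and those vanishing at $u$ fix
the triple. Hence $\hat P\to P$ is a local diffeomorphism. For
$q=\gamma(u,E,\sigma)=(u',E_q,\sigma_q)$ put
\[
A_q=\gamma_*A=\{\xi\in L:\xi(u')\in E_q\}.
\]

For a finite dimensional subspace $L'$ with $\fp\subset L'\subset L$, the map
$q\mapsto A_q\cap L'$ into the Grassmannian of $L'$ is smooth. Its derivative
along $s\in\fp$ is
\begin{equation}\label{eq:dA}
\xi\longmapsto-[s,\xi]\bmod A_q .
\end{equation}
In particular $A_q$ is constant along curves tangent to $E_q$. We claim that
\begin{equation}\label{eq:star}
\omega^{-1}(V)\not\subset A_q\quad\text{for some }q.
\end{equation}
Otherwise $A_q$ is constant along curves tangent to $\omega^{-1}(V)$, and it
contains $[s,s']_{u'}$ for all $s,s'\in\omega^{-1}(V)$. It then contains
$\omega^{-1}(V\oplus\fl_{u'})=\fp$ and equals $L$, which is false.

If $A$ were not its own normalizer, it would be an ideal of codimension one,
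and so would every $A_q$. As $[\fk,V]=V$, this contradicts~\eqref{eq:star}.
So near any given $q$, and for $L'$ large, the kernel of~\eqref{eq:dA} is
exactly $E_q$. Thus the $E_q$ are tangent to a foliation whose local leaf
spaces inject into the set
\[
Y=\{A_q:q\in\hat P\}.
\]
These charts are compatible. Indeed, near $y\in Y$ each is parametrized by
$s\mapsto(\exp s)_*y$, with $s$ in a complement of $y\cap\fp$ in $\fp$. The
continuous maps $y\mapsto y\cap L'$ separate points. Therefore $Y$ is a
connected Hausdorff manifold of positive dimension, and $\pi(q)=A_q$ is a
$G$-equivariant submersion. The fields of $L$ project to $Y$, the point $y$
is the subalgebra of those which vanish at $y$, and $q\mapsto\sigma_q$ is an
equivariant map $\hat P\to S^2TY$.

\smallskip\noindent\emph{Step 2: the curvature fields.}
Since $\fn$ projects to zero, each element of $\fg$ defines a field on $Y$.
These fields span $TY$, and their brackets with the fields of $\fk$ are as in
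$\fg$. By~\eqref{eq:star} and irreducibility, $V$ injects into the vector
fields of $Y$, and hence so does $\fk$.

The simply connected group of $\fk$ acts on $Y$ on the right, by elements of
$G$. An element which is trivial on $V$ preserves the fields of $\fg$, hence
those of $L$, and so fixes every $y$. The action therefore descends to the
connected group $K\subset{\rm SO}(V)$ of $\fk$. This group is compact, being
irreducible.

Define fields on $Y$, linear in $\beta\in\Lambda^2V$, by
\[
\rho(v\wedge w)=[v,w]_\fg-[v,w]_Y ,
\]
where the second bracket is that of vector fields. If $q$ lies over $u'$,
write $\Omega_q=\Omega_{u'}$. The field $\rho(\beta)-\Omega_q(\beta)$ comes
from $L_{u'}$. So it vanishes at $\pi(q)$ and fixes $\sigma_q$. In particular
$\rho(\beta)$ is tangent to the $K$-orbits, it is zero for $\beta\perp\fk$,
and by~\eqref{eq:sym}
\begin{equation}\label{eq:biv}
\sum b_i\wedge\rho(b_i)=0\quad\text{at every point of }Y.
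\end{equation}

\smallskip\noindent\emph{Step 3: an invariant metric.}
Let $\Delta_y\subset T_yY$ be the sum of the images of the $\sigma_q$, for
$q\in\pi^{-1}(y)$. This is a nonzero $G$-invariant distribution. By
transitivity it is smooth, and all its derived distributions have constant
rank. The elements of $L$ tangent at $y$ to its involutive hull form a
subalgebra strictly larger than $y$. By maximality, $\Delta$ is bracket
generating.

Consider the map $K\times\hat P\to S^2TY$, $(k,q)\mapsto\sigma_qk$. By
Step~2, it relates the lift of $\rho(\beta)$ to the field tangent to the
factor $K$ whose left trivialized value is $(k^{-1}\cdot\Omega_q)\beta$. With
$\Omega'=k^{-1}\cdot\Omega_q$, the divergence of this field for the Haar
measure $dk$ is
\[
-\sum\langle(b_i\cdot\Omega')\beta,b_i\rangle
=-\Big\langle\beta,\sum(b_i\cdot\Omega')b_i\Big\rangle=0 .
\]
So this field and the fields of $\fk$ preserve $dk\otimes\chi$, for every
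smooth compactly supported density $\chi\geq0$ on $\hat P$. Average
$\sigma_qk$ with this measure over the fibers of the submersion
$(k,q)\mapsto\pi(q)k$. On the open set where the fibers have positive mass we
obtain a smooth semidefinite section $\bar\sigma$ of $S^2\Delta$, invariant
under $K$ and under all $\rho(\beta)$.

Given $y$, choose $\chi$ positive at enough points of $\pi^{-1}(y)$ to make
$\bar\sigma_y$ nondegenerate on $\Delta_y$. Then $\bar\sigma$ defines an
equiregular sub-Riemannian metric on a connected $K$-invariant neighborhood
$U$ of $y$. The group generated by $K$ and the flows of the $\rho(\beta)$
acts on $U$ by isometries, with compact orbits. By the Arzel\`a--Ascoli
theorem its closure is compact. By Theorem~\ref{th:CL}, the fields of $\fk$
and the $\rho(\beta)$ are Killing fields of a Riemannian metric on $U$.

\smallskip\noindent\emph{Step 4: the model.}
The fields $b_i$ remain independent on every open subset of $Y$, because $K$
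is compact and $Y$ is connected. By Lemma~\ref{lem:biv},
equation~\eqref{eq:biv} holds in the exterior square of the space of Killing
fields of $U$. By Cartan's lemma, $\rho(\beta)=\kappa(\beta)$ on $U$ for a
unique linear map $\kappa\colon\Lambda^2V\to\fk$. Uniqueness shows that
$\kappa$ is equivariant and independent of $U$. Hence
\[
[v,w]_Y=[v,w]_\fg-\kappa(v,w)\quad\text{on }Y.
\]
In the Riemannian case start from the flat model. As $V$ injects, the Jacobi
identity gives $\kappa\in\cR(\fk)$, and $\fg^\kappa$ acts on $Y$. In the
exceptional case all of $\fg$ injects, since the modules $V$ and $\fk$ are
irreducible and inequivalent. The $V$-component of the Jacobi identity again
gives $\kappa\in\cR(\fk)$. So $\kappa=0$, and $\fg$ acts on $Y$.

In both cases the isotropy algebras at the points $\pi(q)$ are proper
subalgebras of the model. They are parallel for $\omega$ and contain the
values of its curvature $\Omega_q-\kappa$. They therefore contain the rolling
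holonomy.
\end{proof}

\subsection{The possible rolling holonomies}

The next lemma is a form of the argument by which Gallot~\cite{Ga} showed
that a reducible cone over a complete manifold is flat.

\begin{lemma}\label{lem:cons}
In a subsystem with model $\fg^\kappa$, let $W_u$ be the projection of
$\fh_u$ to $V$. Then $\Omega_u(\beta)V\subset W_u$ for all $\beta$. Let
$v\perp W_u$, and let $u(t)$ be the flow line through $u$ of an element of
$\omega^{-1}(v)$. For $\xi\in\fh_u$, let $x_\xi(t)$ be the $V$-component of
$e^{-t\ad v}\xi$. Then
\begin{equation}\label{eq:cons}
\Omega_{u(t)}\big(x_\xi(t),x_\eta(t)\big)=\Omega_u\big(x_\xi(0),x_\eta(0)\big),
\qquad\xi,\eta\in\fh_u .
\end{equation}
\end{lemma}

\begin{proof}
Along a flow line of any $w\in V$ we have
$e^{t\ad w}\Omega_{u(t)}(\beta)\in\fh_u$. The $V$-component of the derivative
at $t=0$ is $-\Omega_u(\beta)w$. This proves the first claim. It follows that
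$\Omega_u(v,\cdot)=0$ and $\Omega_u(\beta)v=0$ whenever $v\perp W_u$.

Let $P'$ be the reduction to $\fg'=\fh_u$, on which the rolling holonomy is
constant. Let $\phi_t$ be the flow in the statement. Since
$\langle x_\xi(t),v\rangle$ is constant, $v$ stays orthogonal to $W$ along
all flow lines starting on $P'$. So $\Omega(v,\cdot)=0$ along them,
and~\eqref{eq:tr} gives $\phi_t^*\omega=e^{-t\ad v}\omega$ on $P'$. Taking
curvatures, $\phi_t^*\Omega=e^{-t\ad v}\Omega=\Omega$ on $P'$. This
is~\eqref{eq:cons}.
\end{proof}

\begin{prop}\label{prop:tri}
Consider an irreducible Riemannian subsystem which is compact or has
$\fk\subset\su(V)$. It has a model $\fg^\kappa$ of compact type whose rolling
holonomy $\fh$ satisfies one of the following:
\begin{enumerate}[\rm(a)]
\item $\fh=0$, so the base is locally symmetric of compact type;
\item $\fk=\so(d)$, and $\fh$ is a proper subalgebra of $\so(d+1)$ that is
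transitive on $S^d$;
\item $\fk=\fu(2k+1)$ and $\fh=\fsp(k+1)\subset\su(2k+2)$, with $k\geq1$.
\end{enumerate}
\end{prop}

\begin{proof}
If $\fk$ is not in~\eqref{eq:list}, the second Bianchi identity shows that
$\bar R$ is a constant $\kappa\neq0$, and $\fh=0$ for this model. Otherwise
Theorem~\ref{th:key} gives a model with $\fh\neq\fg^\kappa$. It is flat, or
it belongs to a real, complex or quaternionic projective or hyperbolic space.
We consider the three signs of $\kappa$.

\smallskip\noindent\emph{Flat model.}
Here $\fh_u$ projects onto $\fl_u=\fk$, and $\fh_u\cap V=0$ by
irreducibility. Since $H^1(\fk,V)=0$, we have $\fh_u=e^{\ad v}\fk$ for some
$v\in V$. Then $W_u=\fk v$ is orthogonal to $v$, and $x_\xi(1)=0$ for all
$\xi$. By Lemma~\ref{lem:cons}, $\Omega_u=0$. This holds for every $u$,
contradicting $\fl_u\neq0$.

\smallskip\noindent\emph{Model of noncompact type.}
Here $\fg^\kappa$ is simple and noncompact. Also $\fk\not\subset\su(V)$, so
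$P$ is compact. The map $u\mapsto\fh_u$ sends the volume of $P$ to an
invariant measure on a Grassmannian of $\fg^\kappa$. By
Theorem~\ref{th:furst}, $\fh_u$ is an ideal, so $\fh=0$ and $\Omega=0$.
By~\eqref{eq:tr}, the linearized flow of $e\in\fp$ then acts on
$\fp/\ker\omega=\fg^\kappa$ by $e^{-t\ad\omega e}$. A complete flag $(E_i)$
of $\fe$ induces a complete flag of $\fg^\kappa$, formed by the distinct
spaces $\omega(E_i\cap\fp)$. This map is Borel and equivariant. It sends the
average of the $\nu_u$ over $P$ to an invariant probability measure on the
complete flags of $\fg^\kappa$. This contradicts Theorem~\ref{th:furst}.

\smallskip\noindent\emph{Model of compact type.}
Suppose that $\Omega_u\neq0$ at some point, so that the model has rank one.
We claim that $W_u=V$. If not, take $0\neq v\perp W_u$, and let $C\neq0$ be
the span of the $\Omega_u(\beta)V$. By Lemma~\ref{lem:cons}, $C\subset W_u$
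and the image of $\Omega_{u(t)}$ does not depend on $t$. So $C^\perp$ is the
space of all $x$ with $\Omega_{u(t)}(x,\cdot)=0$, for every $t$.

For $x\in C$ choose $\xi(x)=x+a_x\in\fh_u$, linear in $x$. Let $T(t)x$ be the
orthogonal projection of $x_{\xi(x)}(t)$ to $C$. By~\eqref{eq:cons}, $T(t)$
is invertible for all $t$. The Jacobi operator $J=-(\ad v)^2$ of the model
commutes with every $\Omega_u(\beta)$, so it preserves $C$. It is positive
definite there because $C\perp v$. We have
\[
\ddot T+JT=0,\qquad T(0)={\rm id},\qquad
\langle\dot T(0)x,y\rangle=-\langle v,a_xy\rangle .
\]
The vector $a_xy-a_yx$ is the $V$-component of $[\xi(x),\xi(y)]$, so it is
orthogonal to $v$. Hence $\dot T(0)$ is symmetric. Then $S=\dot TT^{-1}$ is a
symmetric solution of $\dot S=-S^2-J$ on all of $\R$. This is impossible,
since its trace blows up in finite time. The claim follows.

So $\fh$ is transitive on the model space. In the complex and quaternionic
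cases, $\fh\oplus\fu(1)$, respectively $\fh\oplus\fsp(1)$, is transitive on
the sphere above it. Theorem~\ref{th:MS} leaves only (b) and (c).
\end{proof}

\section{Unitary and symplectic rolling holonomy}

\subsection{Twistor spaces}

Call a subsystem \emph{quaternionic} if its model is
$\fsp(k+1)=\HH^k\oplus(\fsp(k)\oplus\fsp(1))$ and $\Omega$ has values in
$\fsp(k)$. Its base is quaternionic K\"ahler with positive scalar curvature.
For $k=1$ this means Einstein and half conformally flat.

\begin{lemma}\label{lem:wolf}
The base of a compact quaternionic subsystem is locally a Wolf space.
\end{lemma}

\begin{proof}
On $\fsp(1)$ the curvature $\bar R$ agrees with that of $\HH P^k$. So
$\fsp(1)$ is a simple ideal of the linear holonomy. As it fixes no vector,
Lemma~\ref{lem:dR} gives a single irreducible factor. In cases (b) and (c) of
Proposition~\ref{prop:tri} the dimension of $V$ is not divisible by four.
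Hence we are in case (a).
\end{proof}

\begin{prop}\label{prop:tw}
In case {\rm(c)} of Proposition~\ref{prop:tri}, the base is locally of type
{\rm(B)}.
\end{prop}

\begin{proof}
The algebra $\fh=\fsp(k+1)$ is its own normalizer, so Lemma~\ref{lem:red}
gives a compact reduction $P'$ on which $\omega$ has values in $\fh$. There
$\Omega$ has values in $\fh\cap\fk=\fsp(k)\oplus\fu(1)$. This algebra
preserves $V=\HH^k\oplus\CC$, it is faithful on $\HH^k$, and its kernel on
$\CC$ is $\fsp(k)$. By~\eqref{eq:split}, $\Omega\in\cR(\fsp(k))$. So
$(P',\omega)$ is a quaternionic subsystem, and its base is locally a Wolf
space.

The original base is the local quotient of $P'$ by
$\omega^{-1}(\fsp(k)\oplus\fu(1))$. This is the twistor space of the Wolf
space, with fiber and base scaled as in $\CC P^{2k+1}\to\HH P^k$. That
scaling gives the K\"ahler--Einstein metric, see~\cite[Ch.~14]{Be}.
\end{proof}

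\subsection{Sasakian factors}

Apply Lemma~\ref{lem:dR} to $F$ itself, and let $N$ be a nonflat de Rham
factor of the universal cover of $M$. It is complete and simply connected. In
cases (a) and (c) it is therefore of type (A) or (B).

In case (b), rescale $N$ so that the model is the unit sphere. By
Theorem~\ref{th:cone}, $\fh$ is the holonomy algebra of the cone over $N$.
This cone is irreducible, and its Ricci tensor vanishes in the radial
direction. So it is neither locally symmetric nor of holonomy
$\fsp(m)\oplus\fsp(1)$ with $m\geq2$. Moreover $\fh\neq\su(2)$, since the
values of $\Omega$ show that $\fh\cap\fk\neq0$. Thus $\fh$ is one of
\[
\fu(m+1),\quad\su(m+1)\ (m\geq2),\quad\fsp(k+1)\ (k\geq1),\quad\fg_2,
\quad\spin(7).
\]

\begin{prop}\label{prop:sas}
In the first three cases $N$ is of type {\rm(C)}.
\end{prop}

\begin{proof}
In the first two cases $N$ is Sasakian, and the normalizer of $\fh$ is
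$\fu(m+1)$. Reduce to it. Then $\Omega\in\cR(\fu(m))$, so $\Omega$ vanishes
on the Reeb direction. Dividing $\fu(m+1)$ by its center gives a compact
Riemannian subsystem with model $\CC^m\oplus\fu(m)$. Its base is the
transverse K\"ahler metric of $N$. Decompose it by Lemma~\ref{lem:dR}. The
factors are K\"ahler, so case (b) does not occur for them. By
Propositions~\ref{prop:tri} and~\ref{prop:tw}, they are locally flat,
Hermitian symmetric of compact type, or of type (B).

In the third case $N$ is $3$-Sasakian, and the normalizer of $\fh$ is
$\fsp(k+1)\oplus\fsp(1)$. Reduce to it and project onto the first summand.
Since $\Omega$ has values in $\fh\cap\fk=\fsp(k)$, we obtain a compact
quaternionic subsystem. Its base is the local quotient of $N$ by the three
Reeb fields, and by Lemma~\ref{lem:wolf} it is locally a Wolf space. The
local quotient by one Reeb field is its K\"ahler--Einstein twistor space,
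see~\cite[Ch.~13]{BG}.
\end{proof}

\section{Exceptional rolling holonomy}

It remains to treat $\fh=\fg_2$ and $\fh=\spin(7)$. By~\cite{Bar}, these cone
holonomies correspond to strictly nearly K\"ahler structures in dimension six
and to nearly parallel $G_2$-structures. Reducing to $\fh$, which is its own
normalizer, we obtain a compact subsystem with exceptional model. Its linear
connection $\omega_\fk$ preserves the structure and has skew torsion, so it
is the canonical connection of the structure~\cite{FI}.

Each space of type (D) or (E) can be written as a normal homogeneous space
whose canonical homogeneous connection is this connection,
see~\cite[Remark~2.7]{MS} and~\cite{AS}. Table~\ref{tab} lists four of them,
with their transitive algebras $\fg_0$ and isotropy algebras $\fk'$. Up to
conjugacy, the $\fk'$ are all the maximal subalgebras of $\su(3)$ and
$\fg_2$, apart from $\su(3)\subset\fg_2$.

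\begin{table}[h]
\caption{Homogeneous models for reduced linear holonomy.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\fk$&$\fk'$&$V$ under $\fk'$&$\fg_0=V\oplus\fk'$&Space\\
\hline\hline
$\su(3)$&$\so(3)$&$\R^3\oplus\R^3$&$\su(2)\oplus\su(2)\oplus\su(2)$
&$S^3\times S^3$\\ \hline
$\fg_2$&$\so(3)$&$\R^7$&$\so(5)$&Berger space\\ \hline
$\su(3)$&$\fu(2)$&$\HH\oplus\R^2$&$\fsp(2)$&$\CC P^3$\\ \hline
$\fg_2$&$\so(4)$&$\HH\oplus\R^3$&$\fsp(2)\oplus\fsp(1)$&squashed $S^7$\\
\hline
\end{tabular}
\end{table}

The local structure of these geometries when the canonical connection has
reduced holonomy is known. It is due to Belgun, Moroianu, Nagy, Friedrich and
Schwahn, see~\cite[Theorems 1.1 and 1.2]{MS} and the references there. The
next proof recovers it in the form that we need.

\begin{prop}\label{prop:exc}
If $\fh=\fg_2$ or $\fh=\spin(7)$, then $N$ is of type {\rm(D)} or {\rm(E)}.
\end{prop}

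\begin{proof}
The exceptional subsystem has full rolling holonomy. By
Theorem~\ref{th:key}, its linear holonomy $\fl$ is a proper subalgebra of
$\fk$. The curvature of $\omega_\fk$ is $\Omega(v,w)-[v,w]_\fk$. As $\Omega$
is Ricci-flat, its Ricci tensor is a nonzero multiple of the metric. So $\fl$
fixes no vector. Since $\fk$ is simple, the normalizer of $\fl$ is proper,
and it lies in one of the algebras $\fk'$ of Table~\ref{tab}.

Reduce $\omega_\fk$ to $\fk'$. The resulting $P'$ is compact. Regard $\omega$
on $P'$ as a form with values in $\fg_0$. The brackets of $\fg_0$ and $\fh$
have the same $V$-component, which is the torsion of the canonical connection
up to sign. By the two Jacobi identities, their difference on $\Lambda^2V$
satisfies the Bianchi identity. So the curvature $\Omega'$ of $\omega$ for
the model $\fg_0$ lies in $\cR(\fk')$.

In the first row of the table $\cR(\fk')=0$ by~\eqref{eq:split}. In the
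second row $\cR(\fk')\subset\cR(\fg_2)$ consists of Ricci-flat tensors, so it
is zero by Theorem~\ref{th:berger}. In both cases $\Omega'=0$, and $N$ is the
space in the table.

In the last two rows, \eqref{eq:split} shows that $\Omega'$ is a curvature
tensor on $\HH$ with values in the ideal $\fsp(1)$ of $\fk'$ that is trivial
on the other summand. This ideal and $\HH$ both lie in $\fsp(2)$. Projecting
$\omega$ onto $\fsp(2)$ gives a compact quaternionic subsystem. By
Lemma~\ref{lem:wolf}, its base is locally $S^4$ or $\CC P^2$. Locally $N$ is
the twistor bundle, respectively the $3$-Sasakian bundle, of this base, with
fiber and base scaled as in the space of the table. Over $S^4$ we get
$\CC P^3$ and the squashed $S^7$. Over $\CC P^2$ we get ${\rm SU}(3)/T^2$ and
the squashed $N(1,1)$.
\end{proof}

This completes the proof that (1) implies (2) in Theorem~\ref{th:main}.

\section{Polynomial growth}

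\subsection{A converse result}

We no longer assume that $\lambda=0$. Lemma~\ref{lem:red} and the
constructions of subsystems above did not use this assumption.

If $T_1,\dots,T_m$ are block triangular matrices of size $k$ with orthogonal
diagonal blocks, then
\begin{equation}\label{eq:poly}
\|T_m\cdots T_1\|\leq\Big(1+2\sum\|T_i\|\Big)^k .
\end{equation}
To see this, split each $T_i$ into its diagonal and strictly triangular parts
and expand. The terms with $k$ or more strictly triangular factors vanish.

\begin{theorem}\label{th:conv}
In Theorem~\ref{th:main}, condition {\rm(2)} implies {\rm(3)}.
\end{theorem}

\begin{proof}
Call a pair $(P,\omega)$ \emph{tame} if there is a reduction inside $P$,
covering $M$, along which the transport~\eqref{eq:tr} preserves a fixed
filtration of $\fg$ and fixed inner products on its successive quotients.
This holds if $\Omega=0$ and $\fg$ is a compact Lie algebra, possibly
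abelian. Suppose that we apply Lemma~\ref{lem:red} to $\omega_\fk$, or to
$\omega$ with $\fg$ compact. Then the transport preserves an inner product on
$\fp/\fp'$, so it suffices to prove tameness after the reduction.

In particular a Riemannian subsystem is tame if its de Rham factors are.
Indeed, after reduction to the linear holonomy the transport preserves each
summand $V_i\oplus\fk_i$, and the summands can be reduced one after another.
We now go through Definition~\ref{def:elem}. All the metrics involved are
analytic, so their holonomy algebras can be computed locally.

For a base of type (A) there is a compact model with $\Omega=0$.

For type (B), use the model $\su(2k+2)$. The twistor space is a quotient of
the ${\rm Sp}(k){\rm Sp}(1)$-frame bundle of the Wolf space. The
$\fsp(k+1)$-valued form on that bundle has curvature in $\cR(\fsp(k))$, so it
is torsion free for the model $\su(2k+2)$ as well. Hence the rolling holonomy
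lies in $\fsp(k+1)$. Reducing to this algebra gives a quaternionic subsystem
whose base is of type (A).

For type (C), use the model $\so(2m+2)$ and reduce to $\fu(m+1)$ by
Theorem~\ref{th:cone}. Since $\Omega$ vanishes on the Reeb direction,
\eqref{eq:tr} fixes the center pointwise. The quotient by the center is the
transverse subsystem, whose factors are of types (A) and (B).

For types (D) and (E), reduce the spherical model to $\fg_2$ or $\spin(7)$,
and then reduce $\omega_\fk$ to the isotropy algebra of the normal
homogeneous space. For the model given by its compact transitive algebra we
then have $\Omega=0$.

So $(F,{\rm id})$ is tame. Given a curve in $M$, lift it to the final
reduction and cut it into pieces of length at most one. The transport along
each piece is uniformly bounded, and~\eqref{eq:poly} gives (3).
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:main}]
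We have shown that (1) implies (2) and that (2) implies (3). Running many
times around a loop shows that (3) implies (4), and (5) clearly implies (1).

Assume (4). By Theorem~\ref{th:CG}, the bundle $TM\oplus\so(TM)$ has a
$D$-parallel filtration with parallel metrics on the successive quotients.
Choose a bundle metric inducing them. It is equivalent to the standard one
because $M$ is compact. For any random rolling, apply~\eqref{eq:poly} to the
derivatives over the time intervals $[i-1,i]$. When $u$ has law $du$, their
norms have the same finite expectation. Jensen's inequality gives
$\mathbb E\int\log\|d_u\Phi_m\|\,du=O(\log m)$, which proves (5).
\end{proof}

\begin{coro}
Let $M$ be closed, connected and oriented, and consider any random rolling.
If $M$ is not locally homogeneous, then $\lambda>0$. In dimension two,
$\lambda=0$ exactly for constant nonnegative curvature. In dimension three,
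$\lambda=0$ exactly when the universal cover is homothetic to $\R^3$,
$\R\times S^2$, a Berger sphere (possibly round) or the Heisenberg group. In
dimension four, the only irreducible universal covers with $\lambda=0$ are
$S^4$ and $\CC P^2$ with their symmetric metrics.
\end{coro}

For instance, the geodesic flow of an ellipsoid is integrable. Unless the
ellipsoid is round, any amount of random steering gives it a positive
exponent.

\subsection{Example: Heisenberg nilmanifolds}

Give the Heisenberg group of dimension $2m+1$ the left invariant metric with
orthonormal frame $X_i,Y_i,Z$, where $[X_i,Y_i]=2c_iZ$ and $c_i>0$. Let $M$
be a compact quotient by a lattice. If all the $c_i$ are equal, the metric is
homothetic to the Sasakian metric considered in~\cite{CGKM}. It is
transversally flat, so errors grow at most polynomially along every path.

Conversely, suppose that $\lambda=0$. The Ricci tensor has the eigenvalues
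$-2c_i^2$ and one positive eigenvalue, with eigenvector $Z$. Every nonflat
elementary manifold has a positive Ricci eigenvalue. So there is a single de
Rham factor. It is noncompact, hence of type (C), and its Reeb field is
proportional to $Z$. The planes containing a Reeb vector all have the same
curvature, while the plane spanned by $X_i$ and $Z$ has curvature $c_i^2$. We
conclude that $\lambda>0$ unless $c_1=\dots=c_m$.

\end{document}
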